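# SADDLE AVOIDANCE AND ORDER STEERING IN RIEMANNIAN PROXIMAL SHUFFLING WITH VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the Kurdyka–Łojasiewicz property, variance-reduced proximal shuffling methods on compact manifolds converge to a critical point along every sequence of permutations. We ask when that point is a local minimizer. Variance reduction removes the sampling noise at critical points, so earlier second-order guarantees for such methods inject perturbations. We prove that the random order of the data is enough. For smooth problems, randomly reshuffled SVRG, SARAH/SPIDER, SAGA, and SAG with a small constant stepsize almost surely avoid a strict saddle from *every* noncritical initial point. The hypothesis is an irreducibility condition on the component Hessians, which is generic for every $n\ge2$ and cannot be dropped. With a nonsmooth regularizer and inexact tangent solves, the same holds except for abrupt arrivals at the saddle. For SVRG and SARAH/SPIDER, further conditions reduce this exception to exact finite termination. A quantitative version reaches approximate second-order critical points in $\widetilde O(\varepsilon^{-2})$ epochs without added noise. Conversely, a rule that only sorts the data can steer an open set of initial points into a strict saddle. Hence first-order convergence is a pathwise property of these methods, but convergence to a minimizer is not.

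## 1 INTRODUCTION

Sparse principal component analysis and related estimation problems combine an average of sample losses, a nonsmooth penalty, and a normalization constraint. They take the form

$$\min_{x\in\mathcal M}\ \Phi(x):=F(x)+R(x),\qquad F:=\frac1n\sum_{j=1}^n f_j, \tag{1}$$

with $\mathcal M\subseteq\mathbb R^d$ a compact manifold and $R$ convex. The iRPMS method of Anonymous (2026) solves (1) by shuffled passes of inexact tangent proximal steps (Chen et al., 2020), with variance reduction and momentum. Its iterates converge to one critical point for every sequence of permutations. The limit may depend on the order, and the analysis does not distinguish minimizers from saddles. The same is true of the related results of Li et al. (2023) and Zhang (2026).

Three lines of work bear on the nature of the limit.

**Random initialization.** Stable-set arguments show that the initial points attracted to strict saddles form a null set. They apply to gradient methods (Lee et al., 2019), damped proximal methods (Davis & Drusvyatskiy, 2022), nonautonomous iterations (Muşat & Boumal, 2026), and reshuffling without variance reduction (Qiu et al., 2026). They say nothing about a prescribed start. They also need the iteration to pull null sets back to null sets, which an undamped proximal step need not do.

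**Persistent or injected noise.** Noise that is nondegenerate at a saddle repels trajectories from it (Pemantle, 1990; Daneshmand et al., 2018; Davis et al., 2021; Bianchi et al., 2024). Variance reduction is designed to remove this noise. The second-order guarantees for SVRG (Ge et al., 2019), SARAH (Li, 2019), and reshuffling (Yu & Li, 2023) use explicit perturbations, following Jin et al. (2017).

**Order effects and vanishing noise.** Beneventano (2023) shows that the bias of sampling without replacement can push SGD away from a saddle. Shumailov et al. (2021) demonstrate attacks that only reorder the data. Ziyin et al. (2023) use random matrix products to show that saddles with vanishing noise can attract SGD.

Table 1: Mechanisms for excluding strict saddles.

| Analysis | Variance reduction | Mechanism |
|---|---|---|
| Lee et al.; Davis & Drusvyatskiy; Qiu et al. | No | null stable set |
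| Pemantle; Davis et al.; Bianchi et al. | No | persistent noise |
| Ge et al.; Li | Yes | injected noise |
| Anonymous; Zhang | Yes | none (first order only) |
| This paper | Yes | the data order alone |

**Gap and objective.** We ask two questions about iRPMS, with nothing added to the method.

(i) Does random reshuffling exclude saddles from a prescribed initial point, although its noise vanishes at them?

(ii) Can such a guarantee hold for all orders at once, as the first-order guarantee does, at least for almost every initial point?

**Main contributions.**

*First, avoidance without added noise.* We answer (i) positively for all four estimators of iRPMS, up to an explicit exception in the nonsmooth case (Theorem 4.1). The saddle need not be isolated or nondegenerate. For generic data, including sparse PCA, this yields linear convergence to a local minimizer (Theorem 4.6).

*Second, a finite-time bound.* For smooth problems and a quantitative form of the hypothesis, the $\varepsilon^{-2}$ epoch order extends to second-order criticality. The additional factors are polynomial in the remaining parameters and logarithmic in $\varepsilon$ (Theorem 4.3).

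*Third, an impossibility result.* We answer (ii) negatively. Generically, every saddle with a stable Hessian direction attracts an open set of initial points under a sorting rule (Theorem 4.4).

Section 2 describes the local geometry, Section 3 the method, and Section 4 the results. All proofs are in the appendices.

## 2 SETUP AND BASIC FACTS

**Assumption 2.1.** $\mathcal M$ is a compact smooth embedded submanifold with a smooth retraction $\mathrm{Retr}$. We have $n\ge2$ and $f_j\in C^2(\mathbb R^d)$, and $R$ is convex and Lipschitz.

Write $P_x$ for the orthogonal projection onto $T_x\mathcal M$, and $\operatorname{grad}$ and $\operatorname{Hess}$ for the Riemannian derivatives on $\mathcal M$. A point $x$ is critical if $0\in\nabla F(x)+\partial R(x)+N_x\mathcal M$. The next definition adapts that of Davis & Drusvyatskiy (2022) to tangent proximal steps.

**Definition 2.2 (Active manifold).** Let $x^*$ be critical. Let $\mathcal S\subseteq\mathcal M$ be a $C^2$ submanifold through $x^*$ on which $R$ is $C^2$, with local nearest-point map $P_{\mathcal S}$. Put $T:=T_{x^*}\mathcal M$ and $E:=T_{x^*}\mathcal S$. We call $\mathcal S$ *active* if the following hold.

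(A1) For some $c_{\mathcal S}>0$ and all $x\in\mathcal M$ near $x^*$, $\ \Phi(x)\ge\Phi(P_{\mathcal S}x)+c_{\mathcal S}\|x-P_{\mathcal S}x\|$.

(A2) There is a linear map $L:E\to E$ such that
$$P_{T_s\mathcal S}\,\xi=\nabla_{\mathcal S}R(s)+LP_E(z-s)+o(\|z-s\|)$$
as $s\to x^*$ in $\mathcal S$ and $z\to x^*$ in $\mathbb R^d$, with $\xi\in\partial R(z)$ and $P_T(\nabla F(x^*)+\xi)\to0$.

Let $H:E\to E$ be the Hessian of $\Phi|_{\mathcal S}$ at $x^*$. Let $E_-$ and $E_+$ be its negative and nonnegative spectral subspaces. The point $x^*$ is an *active strict saddle* if $E_-\ne\{0\}$.

For $R=0$ we take $\mathcal S=\mathcal M$ and recover the usual strict saddles. If $R$ is polyhedral and $\partial R$ is constant on $\mathcal S$, then (A2) holds with $L=0$, because $\partial R(z)\subseteq\partial R(x^*)=\partial R(s)$. The next lemma, in the spirit of Drusvyatskiy et al. (2016), shows that this structure is typical.

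**Lemma 2.3.** *Let $\mathcal M$ be semialgebraic and $R$ polyhedral. Let $F_b=F+\sum_{l=1}^k b_l\varphi_l$, where the $\varphi_l$ are $C^2$ and their gradients span $\mathbb R^d$ at each point of $\mathcal M$. For almost every $b$, the function $F_b+R$ has finitely many critical points on $\mathcal M$. Each has an active manifold with invertible $H$, and each is a strict local minimizer or an active strict saddle.*

## 3 THE iRPMS FRAMEWORK

### 3.1 The update

Let $B_y$ be a full-row-rank matrix with kernel $T_y\mathcal M$, with singular values bounded above and away from zero uniformly in $y$. Given $m\in T_y\mathcal M$, an inner solver returns a multiplier $\lambda$, and the step from $y$ is

$$w=\operatorname{prox}_{\alpha R}\big(y-\alpha(m+B_y^\top\lambda)\big)-y,\qquad \eta=P_yw,\qquad y^+=\mathrm{Retr}_y(\eta). \tag{2}$$

Its Fenchel-dual *residual* is $\|B_yw\|$.

Epoch $t$ starts at $x_0=x^t$ and uses an ordering $\pi_t(0),\dots,\pi_t(n-1)$ of $\{1,\dots,n\}$. It takes $n$ steps (2), from $x_i$ to $x_{i+1}$, and ends at $x^{t+1}=x_n$. With $j=\pi_t(i)$, the estimators are

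$$\begin{aligned}
\text{SVRG:}\quad&u_i=\operatorname{grad}f_j(x_i)-P_{x_i}\big(\operatorname{grad}f_j(x_0)-\operatorname{grad}F(x_0)\big),\\
\text{SARAH/SPIDER:}\quad&u_i=\operatorname{grad}f_j(x_i)-P_{x_i}\big(\operatorname{grad}f_j(x_{i-1})-u_{i-1}\big),\quad u_0=\operatorname{grad}F(x_0),\\
\text{SAGA, SAG:}\quad&u_i=P_{x_i}\Big(\theta\big(\nabla f_j(x_i)-\nabla f_j(z_j^t)\big)+\tfrac1n\textstyle\sum_l\nabla f_l(z_l^t)\Big).
\end{aligned} \tag{3}$$

Here $\theta=1$ for SAGA and $\theta=1/n$ for SAG. The point $z_l^t$ is the iterate at which index $l$ was visited in epoch $t-1$, and $z_l^0=x^0$. We call the first two *snapshot* estimators and the last two *table* estimators. Step $i$ uses

$$m_i=\chi_iP_{x_i}m_{i-1}+(1-\chi_i)u_i,\qquad \chi_0=0,\quad 0\le\chi_i\le\bar\chi<1. \tag{4}$$

Put $e_i:=m_i-\operatorname{grad}F(x_i)$, $S_t^2:=\sum_i\|\eta_i\|^2$, and $S_{-1}:=0$. *Random reshuffling* means that $\pi_t$ is uniform and independent of everything computed before it first affects an estimator.

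### 3.2 Order weights and irreducibility

The total weight of $u_i$ in $\sum_l m_l$ is $c_i:=(1-\chi_i)\sum_{l=i}^{n-1}\chi_{i+1}\cdots\chi_l$. Thus $\sum_ic_i=n$ and $1-\bar\chi\le c_i\le(1-\bar\chi)^{-1}$. Define

$$\omega_i:=\begin{cases} i\,c_i&\text{SVRG},\\ \mathbf 1_{i\ge1}\sum_{l\ge i}c_l&\text{SARAH/SPIDER},\\ \theta c_i\big(i+\frac{n+1}2\big)+(1-\theta)i&\text{SAGA, SAG}.\end{cases} \tag{5}$$

**Assumption 3.1.** The $\chi_i$ do not depend on $t$, and the $\omega_i$ are not all equal. For a fixed $\kappa\ge0$, every residual in epoch $t\ge1$ is at most $\kappa S_{t-1}^2$.

The tolerance is that of Anonymous (2026) without the polynomial floor. Within it, the inner errors are arbitrary. The weight condition always holds for snapshot estimators, since $\omega_0=0<\omega_1$. For table estimators it holds, for example, when $\bar\chi\le1/5$, since then $\omega_{n-1}>\omega_0$.

At a critical point with an active manifold, define $D_j:T\to E$ by

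$$D_j:=P_E\operatorname{Hess}(f_j-F)(x^*)\ \ \text{(snapshot)},\qquad D_j:=P_E\nabla^2(f_j-F)(x^*)\ \ \text{(table)}.$$

Note that $\sum_jD_j=0$.

**Definition 3.2.** An active strict saddle is *irreducible* if no nonzero subspace $V\subseteq E_+$ satisfies $HV\subseteq V$ and $HD_jV\subseteq V$ for all $j$.

For invertible $H$, this says that the component Hessians $H+D_j|_E$ have no common invariant subspace inside the stable subspace of $H$.

## 4 MAIN THEORETICAL RESULTS

Assumptions 2.1 and 3.1 are in force throughout.

### 4.1 Saddle avoidance

Call a trajectory *abrupt* if $S_t=O(2^{-t})$. This is far faster than the usual contraction factor $1-O(\alpha)$ of an epoch. It can occur when a proximal step lands on the saddle from outside $\mathcal S$.

**Theorem 4.1 (Avoidance by reshuffling).** *Let $x^*$ be an irreducible active strict saddle. For every sufficiently small $\alpha>0$, there is a neighborhood $U$ of $x^*$ with the following property. Run iRPMS with random reshuffling from any $x^0\in\mathcal M$, and let $\mathcal E$ be the event that all but finitely many iterates lie in $U$.*

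*(i) If $R=0$ and $x^0$ is not critical, then $\mathbb P(\mathcal E)=0$.*

*(ii) For general $R$, the trajectory is abrupt almost surely on $\mathcal E$.*

*(iii) Suppose that a snapshot estimator is used, that every residual is also at most $\kappa\|\eta_i\|^2$, and that*

$$\textstyle\bigcap_j\ker(HD_j)=\{0\}\quad\text{in }T. \tag{6}$$

*Then, almost surely on $\mathcal E$, the iterates are constant after finitely many steps.*

The proof linearizes one epoch. Vectors that grow slowly under every sequence of permutations form a common invariant subspace, an idea familiar from random matrix products (Furstenberg & Kifer, 1983). As $\alpha\to0$, this subspace would converge to one that Definition 3.2 forbids.

**Remark 4.2 (Irreducibility is needed).** Suppose that $\mathcal M$ is flat near $x^*$, $R=0$, the $f_j$ are quadratic, and $H$ is invertible. If a forbidden $V$ exists, then (3) and (4) keep a trajectory started in $x^*+V$ inside that set. For small $\alpha$, every nearby such start converges to $x^*$ under every order. In this class, irreducibility is therefore necessary and sufficient for (i).

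### 4.2 Second-order complexity

**Theorem 4.3 (Polynomial escape).** *Let $R=0$ and $f_j\in C^3$, and use a snapshot estimator with random reshuffling. There are $c_0,C>0$, depending only on $\mathcal M$, $\mathrm{Retr}$, $\bar\chi$, and a common bound on the first three derivatives of the $f_j$, such that the following holds.*

*Let $\varepsilon,\delta,\gamma,\sigma\in(0,1)$. Suppose that whenever $\|\operatorname{grad}F(a)\|\le\varepsilon$ and $\lambda_{\min}(\operatorname{Hess}F(a))\le-\gamma$, some unit eigenvector $u$ of this eigenvalue satisfies*

$$\max_j|\langle u,\operatorname{Hess}(f_j-F)(a)v\rangle|\ge\sigma\|v\|\qquad(v\in T_a\mathcal M). \tag{7}$$

*Set $\iota=8\log\frac{e}{\varepsilon\delta}$, $\tau=c_0\gamma^3\sigma/(n\iota)^2$, and $\alpha=\tau/n$, and assume $\varepsilon\le\tau^5$. Then from every $x^0$ with $\|\operatorname{grad}F(x^0)\|>\varepsilon$, with probability at least $1-\delta$, some $t\le C\tau^{-3}\varepsilon^{-2}$ satisfies*

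$$\|\operatorname{grad}F(x^t)\|\le\varepsilon,\qquad \lambda_{\min}(\operatorname{Hess}F(x^t))>-\gamma .$$

Condition (7) is a Hessian analogue of the correlated negative curvature condition of Daneshmand et al. (2018), and it requires $n>\dim\mathcal M$. The full-gradient method has no such guarantee. It never leaves a stable manifold, and it can need exponential time even from a random start (Du et al., 2017).

### 4.3 Order steering

**Theorem 4.4 (Sorting captures an open set).** *Use a snapshot estimator, with the first epoch solved exactly. Let $x^*$ be an active strict saddle at which $H$ is invertible and has a positive eigenvalue. Let $E_1$ be the eigenspace of the smallest positive eigenvalue, and suppose that*

$$\max_j|\langle u,D_jv\rangle|>0\qquad\text{for all nonzero }u\in E_-,\ v\in E_1. \tag{8}$$

*For every sufficiently small $\alpha>0$, there is an open set $\mathcal O\subseteq\mathcal M$, with $x^*$ in its closure, from every point of which suitable permutations make the iterates converge linearly to $x^*$. Each permutation is obtained by sorting $n$ scores determined by $x^t$.*

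**Remark 4.5 (Comparison with stable-set theorems).** A null stable set for each fixed order does not contradict this result, because there are uncountably many orders. The theorem shows that the union of their stable sets has interior.

### 4.4 Generic problems and scope

**Theorem 4.6 (Convergence to local minimizers).** *Consider either of the following families.*

*(a) $\mathcal M$ is semialgebraic, $R$ is polyhedral, and the components are $f_j(x)+\langle b,x\rangle+\langle x,Q_jx\rangle$, with symmetric $Q_j$ satisfying $\sum_jQ_j=0$.*

*(b) Sparse PCA: $\mathcal M$ is the unit sphere in $\mathbb R^d$ with $d\ge2$, $R=\rho\|\cdot\|_1$ with $\rho\ge0$, $f_j(x)=-\langle a_j,x\rangle^2$, and $n\ge3d$.*

*For almost every $(b,Q)$ in (a), or almost every data set in (b), and all sufficiently small $\alpha$, the following hold.*

*(i) Every trajectory converges R-linearly. Under random reshuffling from any $x^0$, almost surely the limit is a strict local minimizer or the trajectory is abrupt.*

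*(ii) Under random reshuffling with $R=0$ and $x^0$ not critical, the limit is almost surely a strict local minimizer.*

*(iii) If $n>\dim\mathcal M$, then (6) holds at every saddle, and (8) holds at every saddle where $H$ has a positive eigenvalue. Thus Theorem 4.4 applies to all of the latter. With the estimators and tolerance of Theorem 4.1(iii), "abrupt" in (i) becomes "eventually constant".*

**Remark 4.7 (Scope).** Except in Theorem 4.3, the stepsize thresholds depend on the instance and are not explicit. The exponents in Theorem 4.3 are not optimized. For $R\ne0$ we do not exclude exact arrival at a saddle, and outside Theorem 4.1(iii) we do not exclude other abrupt arrivals. Tolerances with a polynomial floor are not covered.

## A ONE-STEP ESTIMATES

The stepsize $\alpha$ is always small. The constants $c$ and $C$, and those in $O(\cdot)$, do not depend on $\alpha$, $t$, the orders, or the inner errors. Except in Appendix D, they may depend on $n$. Terms $o(\cdot)$ refer to shrinking neighborhoods of $x^*$ *with $\alpha$ fixed*, uniformly in the orders and the inner errors.

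### A.1 Global estimates

Consider a step (2) with residual at most $\Delta$, and put $e=m-\operatorname{grad}F(y)$. Then $\|w-\eta\|\le C\Delta$. Proximal optimality gives $\xi\in\partial R(y+w)$ with

$$P_y(\nabla F(y)+\xi)=-\eta/\alpha-e. \tag{9}$$

The estimators (3) are bounded, so $\|\eta\|\le C\alpha$ and $\|y^+-y-\eta\|\le C\|\eta\|^2\le\|\eta\|/2$.

For $s,y\in\mathcal M$, the component of $s-y$ in $N_y\mathcal M$ is $O(\|s-y\|^2)$. The subgradient inequality for $\xi$, Taylor's formula for $F$, and (9) therefore give, for all $s\in\mathcal M$,

$$\Phi(s)\ge\Phi(y^+)-\langle\eta/\alpha+e,\ s-y-\eta\rangle-C\big(\|s-y\|^2+\|\eta\|^2+\Delta\big). \tag{10}$$

Likewise, if $p\in\nabla F(s)+\partial R(s)+N_s\mathcal M$ and $\|p\|\le1$, then

$$\Phi(x)\ge\Phi(s)+\langle p,x-s\rangle-C\|x-s\|^2\qquad(x\in\mathcal M). \tag{11}$$

Lipschitz continuity of the gradients in (3) and induction in (4) give

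$$\|e_i\|\le C\textstyle\sum_{k<i}\|\eta_k\|+CS_{t-1}. \tag{12}$$

For snapshot estimators, the last term is absent and $C$ is independent of $n$.

Take $s=y$ in (10) and sum over an epoch $t\ge1$. This gives
$$\Phi(x^{t+1})\le\Phi(x^t)-(\alpha^{-1}-C)S_t^2+CS_{t-1}^2.$$
Hence $S_t\to0$. By (9) and (12), every accumulation point is critical, as in Anonymous (2026).

### A.2 Estimates near an active manifold

Define $g(x):=P_E\nabla_{\mathcal S}\Phi(P_{\mathcal S}x)$ and $\nu(x):=x-P_{\mathcal S}x$. Both maps are $C^1$ near $x^*$ and vanish at $x^*$. Their derivatives there are $HP_E$ and $I-P_E$.

**Lemma A.1.** *As $(y,e,\Delta)\to(x^*,0,0)$, we have $\eta\to0$ and*

$$\begin{aligned}
\|\nu(y^+)\|&\le C(\|\eta\|^2+\Delta),\\
y^+-y&=-\alpha(I+\alpha L)^{-1}\big(g(y)+P_Ee\big)+O(\|\nu(y)\|)+o\big(\|\eta\|+\|e\|+\sqrt\Delta\big).
\end{aligned} \tag{13}$$

*Proof.* Combine (10) at $s=y$ with (11) at $s=x^*$, $p=0$, $x=y^+$:
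$$(\alpha^{-1}-C)\|\eta\|^2\le\Phi(y)-\Phi(x^*)+C\|y-x^*\|^2+\|e\|\|\eta\|+C\Delta.$$
Thus $\eta\to0$. Next, (A1) and (10) at $s=P_{\mathcal S}y^+$ give
$$c_{\mathcal S}\|\nu(y^+)\|\le o(1)\|\nu(y^+)\|+C(\|\eta\|^2+\Delta),$$
which is the first estimate. Expanding $\nu(y^+)-\nu(y)$ then yields
$$(I-P_E)\eta=-\nu(y)+o(\|\eta\|+\sqrt\Delta).$$

Now let $s=P_{\mathcal S}y$ and $z=y+w$, so that $z-s=\eta+O(\|\nu(y)\|+\Delta)$. Since $T_s\mathcal S\subseteq T_s\mathcal M$, we have $P_{T_s\mathcal S}P_y=P_{T_s\mathcal S}+O(\|\nu(y)\|)$. Project (9) onto $T_s\mathcal S$. The right side of (9) tends to zero, so (A2) applies. Using $P_{T_s\mathcal S}=P_E+o(1)$, we obtain
$$g(y)+LP_E\eta=-P_E(\eta/\alpha+e)+O(\|\nu(y)\|)+o\big(\|\eta\|+\|e\|+\sqrt\Delta\big).$$
Solve for $P_E\eta$ and add $(I-P_E)\eta$. ∎

## B THE LINEARIZED EPOCH

Put $H_j:=P_E\nabla^2f_j(x^*)$ and $H_F:=P_E\operatorname{Hess}F(x^*)$. Operators defined on $E$ or $T$ are extended to $\mathbb R^d$ by orthogonal projection. Given an order $\pi$ and $v=(g,\zeta)\in E\times(\mathbb R^d)^n$, set $d_0=0$ and

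$$\begin{aligned}
a_i&=\begin{cases}D_{\pi(i)}d_i&\text{SVRG},\\ \sum_{k=1}^iD_{\pi(k)}(d_k-d_{k-1})&\text{SARAH/SPIDER},\\ \theta H_{\pi(i)}(d_i-\zeta_{\pi(i)})-\frac1n\sum_jH_j(d_i-\zeta_j)&\text{SAGA, SAG},\end{cases}\\
\hat e_i&=\chi_i\big(\hat e_{i-1}-H_F(d_i-d_{i-1})\big)+(1-\chi_i)a_i,\\
d_{i+1}&=d_i-\alpha(I+\alpha L)^{-1}(g+Hd_i+\hat e_i).
\end{aligned} \tag{14}$$

Define the linear map $A_\pi v:=(g+Hd_n,\zeta^+)$, where $\zeta^+_{\pi(i)}:=d_i-d_n$. Let $\bar A$ be the average of the $A_\pi$, and let $Z_\pi:=\sum_i\omega_iD_{\pi(i)}$. The average of the $Z_\pi$ is zero.

For the actual iterates, write $g_t=g(x^t)$, $\nu_t=\nu(x^t)$, and $v_t=(g_t,(z_j^t-x^t)_j)$. Call epoch $t$ *local* if the iterates of epochs $t-1$ and $t$ lie in a small neighborhood $U$ of $x^*$.

**Lemma B.1.** *A local epoch with residuals at most $\kappa S_{t-1}^2$ satisfies*

$$\begin{aligned}
&S_t\le C\alpha(\|g_t\|+S_{t-1})+C\|\nu_t\|,\qquad \|\nu_{t+1}\|\le C(S_t^2+S_{t-1}^2),\\
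&\|v_{t+1}-A_{\pi_t}v_t\|\le C\|\nu_t\|+o(\|g_t\|+S_{t-1}).
\end{aligned} \tag{15}$$

*With the estimators and tolerance of Theorem 4.1(iii), the terms $S_{t-1}$ may be deleted.*

*Proof.* By (13), $\|\nu(x_i)\|\le C(S_t^2+S_{t-1}^2)$ for $1\le i\le n$. Also $g(x_i)=g_t+H(x_i-x_0)+o(S_t)$. Insert these facts and (12) into (13). Absorbing the resulting term $C\alpha S_t$ gives the bound on $S_t$.

For a $C^2$ function $h$ and $x,x'\to x^*$ in $\mathcal M$,
$$\operatorname{grad}h(x)-P_x\operatorname{grad}h(x')=\operatorname{Hess}h(x^*)(x-x')+o(\|x-x'\|).$$
Apply this to $f_j-F$ in (3) and to $F$ in (4), and use the ambient Taylor formula for the tables. It follows that $x_i-x_0$, $P_E(u_i-\operatorname{grad}F(x_i))$, and $P_Ee_i$ satisfy the recursions for $d_i$, $a_i$, and $\hat e_i$, with errors at most $C\|\nu_t\|+o(S_t+S_{t-1})$. A linear recursion with $n$ steps and bounded coefficients magnifies these errors by a bounded factor.

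Finally, $S_{t-1}$ enters only through the table and the tolerance. ∎

**Lemma B.2.** *As $\alpha\to0$, uniformly for $\|v\|\le1$, we have $A_\pi v=(g,0)+O(\alpha)$ and*

$$\alpha^{-1}(\bar A^3-\bar A^2)v\to(-nHg,0),\qquad \alpha^{-2}\bar A^2(A_\pi-A_{\pi'})\bar A^2v\to\big(H(Z_\pi-Z_{\pi'})g,\,0\big). \tag{16}$$

*For snapshot estimators, the first component of $A_\pi v$ depends only on $g$. As operators on $E$,*

$$A_\pi=\bar A+\alpha^2HZ_\pi+O(\alpha^3),\qquad \bar A=I-n\alpha H+O(\alpha^2). \tag{17}$$

*Proof.* We always have $d_i=O(\alpha)$, which gives the first claim. If $\zeta=O(\alpha)$, then $d_i=-i\alpha g+O(\alpha^2)$. Hence every memory entry of $\bar A^2v$ and of $\bar A^3v$ equals $\alpha\frac{n+1}2g+O(\alpha^2)$. The first limit follows.

Now apply $A_\pi$ and $A_{\pi'}$ to $\bar A^2v$, and let $\delta$ denote the difference between the two runs. Then $\delta d_i=O(\alpha^2)$, so (14) gives
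$$\delta d_n=-\alpha\textstyle\sum_ic_i\,\delta a_i+O(\alpha^3).$$
Substitute $d_i=-i\alpha g+O(\alpha^2)$ and $d_i-\zeta_j=-\alpha(i+\frac{n+1}2)g+O(\alpha^2)$. This yields
$$\delta d_n=\alpha^2\textstyle\sum_i\omega_i'(D_{\pi(i)}-D_{\pi'(i)})g+O(\alpha^3),$$
where $\omega_i'=\omega_i$ for snapshot estimators and $\omega'_i=\theta c_i(i+\frac{n+1}2)$ for tables. Snapshot estimators ignore $\zeta$, so this proves all claims for them.

For tables, the two memories also differ:
$$\delta\zeta_j=-\alpha\big(\pi^{-1}(j)-\pi'^{-1}(j)\big)g+O(\alpha^2).$$
In the following application of $\bar A$, each $a_i$ has mean $\frac{1-\theta}n\sum_jH_j\delta\zeta_j+O(\alpha^2)$. Since $\sum_i c_i=n$, the mean of $d_n$ is
$$\alpha^2(1-\theta)\textstyle\sum_i i\,(D_{\pi(i)}-D_{\pi'(i)})g+O(\alpha^3).$$
This supplies the remaining term of (5). The memory is now $O(\alpha^2)$. The last application of $\bar A$ reduces it to $O(\alpha^3)$ and changes the first component by $O(\alpha^3)$. ∎

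## C PROOF OF SADDLE AVOIDANCE

### C.1 The escape cone

Fix a large constant $C_*$. Write $g^\pm$ for the components of $g$ in $E_\pm$, and define
$$\mathcal C:=\{(g,\zeta):\|\zeta\|\le C_*\alpha\|g\|\},\qquad \mathcal K:=\{(g,\zeta)\in\mathcal C:\|g^-\|>\|g^+\|\}.$$
By Lemma B.2, each $A_\pi$ maps the set $\{\|\zeta\|\le\|g\|\}$, which contains $\mathcal C$, into $\mathcal C$. On $\mathcal C$, its first component is

$$g'=(I-n\alpha H)g+O(\alpha^2)\|g\|. \tag{18}$$

Let $-\gamma$ be the largest negative eigenvalue of $H$. Equation (18) has two consequences for small $\alpha$.

- The cone $\mathcal K$ is invariant, and on it $\|g^-\|$ grows by a factor of at least $1+n\alpha\gamma/2$.
- On $\mathcal C\setminus\mathcal K$, the norm $\|g^+\|$ grows by a factor of at most $1+C\alpha^2$.

**Lemma C.1.** *If $x^*$ is irreducible and $\alpha$ is small, then there are $N$ and $c_\alpha>0$ with the following property. For every $v=(g,\zeta)\in\mathcal C$, some product of at most $N$ maps $A_\pi$ sends $v$ to a vector $(\tilde g,\tilde\zeta)$ with $\|\tilde g^-\|-\|\tilde g^+\|\ge c_\alpha\|g\|$.*

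*Proof.* Let $\mathcal W_\alpha$ consist of all $v$ for which
$$\sup_k\ \max_{\pi_1,\dots,\pi_k}\ (1+n\alpha\gamma/4)^{-k}\|A_{\pi_k}\cdots A_{\pi_1}v\|<\infty .$$
This is a subspace invariant under every $A_\pi$. It does not meet $\mathcal K$. It contains every $v\in\mathcal C$ that no product sends into $\mathcal K$.

Suppose that $\mathcal W_\alpha\cap\mathcal C\ne\{0\}$ along a sequence $\alpha\to0$. Pass to a subsequence along which $\mathcal W_\alpha$ converges in the Grassmannian to $\mathcal W_0$. Put $V:=\{g:(g,0)\in\mathcal W_0\}$. Taking limits of unit vectors in $\mathcal W_\alpha\cap\mathcal C$ shows that $V\neq\{0\}$.

Both operators in (16) preserve $\mathcal W_\alpha$. Hence $V$ is invariant under $H$ and under every $H(Z_\pi-Z_{\pi'})$. Choose positions with $\omega_i\ne\omega_{i'}$, and let $\pi,\pi'$ differ by exchanging indices $j,k$ in these positions. Then
$$Z_\pi-Z_{\pi'}=\pm(\omega_i-\omega_{i'})(D_j-D_k).$$
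Averaging over $k$ gives $HD_jV\subseteq V$.

If $V\not\subseteq E_+$, then $V$, being $H$-invariant, contains a nonzero $g\in E_-$. Take $v_\alpha\in\mathcal W_\alpha$ tending to $(g,0)$. Then $A_\pi v_\alpha\in\mathcal K\cap\mathcal W_\alpha$ for small $\alpha$, which is impossible. So $V\subseteq E_+$, contradicting irreducibility.

Thus, for small $\alpha$, every nonzero $v\in\mathcal C$ can be sent into $\mathcal K$. The inequality $\|\tilde g^-\|>\|\tilde g^+\|$ is an open condition on $v$. Compactness of $\mathcal C\cap\{\|g\|=1\}$ now gives $N$ and $c_\alpha$. ∎

### C.2 Proof of Theorem 4.1

Put $\mu_t:=S_{t-1}+\|\nu_t\|/\alpha$. By (15), for $U$ small enough, every local epoch satisfies

$$\mu_{t+1}+\|g_{t+1}-g_t\|\le C\alpha(\|g_t\|+\mu_t),\qquad \|\nu_{t+1}\|=o(\|g_t\|+\mu_t). \tag{19}$$

Call epoch $t$ *slow* if $\mu_t<\|g_t\|$. After a slow local epoch, and for as long as the iterates stay in $U$, every epoch is slow. By (15) and (19), these later epochs satisfy

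$$v_t\in\mathcal C,\qquad v_{t+1}=A_{\pi_t}v_t+o(\|g_t\|). \tag{20}$$

For $U$ small, (18) therefore holds for the actual iterates. If such a $v_t$ lies in $\mathcal K$, then $\|g_t^-\|$ grows geometrically until the iterates leave $U$.

Shrink $U$ so that the errors in (20), accumulated over $N$ epochs, are less than $c_\alpha\|g_t\|/2$. The orders given by Lemma C.1 then take the actual state into $\mathcal K$ or out of $U$, whatever the inner errors are. Conditionally on the past, these orders are drawn with probability at least $(n!)^{-N}$. Apply this to successive blocks of $N$ epochs and take a union over starting times. We obtain:

$(\ast)$ *Almost surely on $\mathcal E$, only finitely many epochs are slow.*

*Part (ii).* By $(\ast)$, eventually $\|g_t\|\le\mu_t$. Then (19) gives $\mu_{t+1}\le2C\alpha\mu_t\le\mu_t/2$.

*Part (i).* Here $\eta_i=-\alpha m_i$. With $G_t=\operatorname{grad}F(x^t)$, (12) gives, everywhere on $\mathcal M$,
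$$S_t+\|G_{t+1}-G_t\|\le C\alpha(\|G_t\|+S_{t-1}).$$
Since $S_{-1}=0$ and $G_0\ne0$, induction yields $G_t\ne0$ and $S_{t-1}\le\|G_t\|/4$ for all $t$. Near $x^*$ we have $\nu_t=0$ and $\|g_t\|\ge\|G_t\|/2$. Every local epoch is therefore slow, and $(\ast)$ gives $\mathbb P(\mathcal E)=0$.

*Part (iii).* Consider a local epoch. Since $e_0=0$, Lemma A.1 gives $\|\nu_t\|\le C\|\eta_0\|$, and then $\alpha\|g_t\|\le C\|\eta_0\|$. Lemma B.1 gives $S_t\le C\|\eta_0\|$. If $\eta_0=0$, then $g_t=\nu_t=0$, and on $\mathcal E$ the iterates remain constant.

Suppose that $\eta_0\ne0$. This step is independent of $\pi_t$. For $i\ge1$ we have $\nu(x_i)=O(\|\eta_0\|^2)$. The proof of Lemma B.1 therefore gives $g_{t+1}=\hat g_{\pi_t}+o(\|\eta_0\|)$, where $\hat g_\pi$ is the output of (14) started at $i=1$ with $d_1=P_T\eta_0$ and $\hat e_0=0$. If $\pi$ and $\pi'$ differ by exchanging their first two entries $j,k$, then
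$$\hat g_\pi-\hat g_{\pi'}=\pm\alpha\omega_1H(D_j-D_k)d_1+O(\alpha^2\|d_1\|).$$
By (6), $\sum_jD_j=0$, and compactness, some pair satisfies $\|H(D_j-D_k)d_1\|\ge c\|d_1\|$.

Hence, with conditional probability at least $1/n!$, either the iterates leave $U$ or $\|g_{t+1}\|\ge c\alpha\|\eta_0\|$. In the latter case $\nu_{t+1}=o(\|g_{t+1}\|)$. If epoch $t+1$ is local, Lemma B.1 gives $S_{t+1}\le C\alpha\|g_{t+1}\|$, and epoch $t+2$ is slow. So on $\mathcal E$, a trajectory that is not eventually constant almost surely has infinitely many slow epochs. By $(\ast)$, such trajectories have probability zero. ∎

## D PROOF OF THEOREM 4.3

In this appendix, constants are independent of $n$.

**Reduction to one visit.** Induction in (12) gives $\|e_i\|\le C\tau\|\operatorname{grad}F(x^t)\|$. An epoch therefore lowers $F$ by at least $\frac\tau2\|\operatorname{grad}F(x^t)\|^2$ and changes the gradient norm by a factor $1+O(\tau)$. So at most $C\tau^{-1}\varepsilon^{-2}$ epochs start with gradient norm above $\varepsilon$.

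A *visit* is a maximal run of epochs that start with gradient norm at most $\varepsilon$. Its first point $a$ has gradient norm at least $\varepsilon/2$. If $\lambda_{\min}(\operatorname{Hess}F(a))>-\gamma$, we are done. Otherwise we show that the visit lasts at most $\tau^{-2}$ epochs with conditional probability at least $1-e^{-\iota}$. The theorem follows by a union bound, since $C\tau^{-1}\varepsilon^{-2}e^{-\iota}\le\delta$.

**Linearization.** Put
$$N=\lceil\iota/(\gamma\tau)\rceil,\qquad s=\tau N\in[1,2\iota/\gamma],\qquad J=\lceil n^2\iota\rceil,\qquad N_*=\lceil C_1JN/\gamma\rceil .$$
We choose $C_1$ large and then $c_0$ small. Then $\tau s\le2c_0$ and $\tau^2N_*\le CC_1c_0\gamma\le1$. During the first $N_*$ epochs of the visit, the iterates stay within $C\tau N_*\varepsilon\le\tau^4$ of $a$.

Use (14) at the point $a$, with $E=T_a\mathcal M$, $L=0$, $H=\operatorname{Hess}F(a)$, and $g_t=P_a\operatorname{grad}F(x^t)$. The Taylor remainders in the proof of Lemma B.1 now have relative size $O(\tau^4)$, and an epoch has length $O(\tau\|g_t\|)$. In the proof of Lemma B.2, each increment is $-\alpha g+O(\alpha\tau)\|g\|$. Those two calculations give

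$$\begin{aligned}
&g_{t+1}=A_{\pi_t}g_t+O(\tau^5)\|g_t\|,\qquad A_\pi=I-\tau H+O(\tau^2),\\
&A_\pi-A_{\pi'}=\alpha^2H(Z_\pi-Z_{\pi'})+O(\tau^3).
\end{aligned} \tag{21}$$

**One block.** We compare two coupled trajectories, as do Jin et al. (2017), with a transposition in place of their perturbation. Consider $N$ epochs starting from $g$, and let $\beta=\|I-\tau H\|=1-\tau\lambda_{\min}(H)$.

By (7) and $\sum_jD_j=0$, some pair satisfies $|\langle u,(D_j-D_k)g\rangle|\ge\sigma\|g\|$. Let $\pi,\pi'$ begin with $j,k$ in the two possible orders and agree afterwards. Any product $\Pi$ of $N-1$ further epoch maps satisfies $\|\Pi-(I-\tau H)^{N-1}\|\le C\tau s\beta^{N-1}$. Since $\gamma\sigma/n^2\ge\tau s/(2c_0)$,
$$|\langle u,\Pi(A_\pi-A_{\pi'})g\rangle|\ge\beta^{N-1}\Big(\frac{c\gamma\sigma\tau^2}{n^2}-C\tau^3s\Big)\|g\|\ge4\tau^3\beta^N\|g\|.$$

So at least one of the two linear outputs has norm at least $2\tau^3\beta^N\|g\|$. The paired sequences of orders have total probability $2/(n(n-1))$. By (21), the actual output differs from the linear one by at most $C\tau^4s\beta^N\|g\|\le\tau^3\beta^N\|g\|$. Finally, $\beta^N\ge e^{7\gamma s/8}$ and $\tau^3\ge\varepsilon\ge e^{-\gamma s/8}$.

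Hence, with conditional probability at least $n^{-2}$, the visit ends during the block or $\|g_t\|$ grows by a factor of at least $e^{3\gamma s/4}$. With probability at least $1-e^{-\iota}$, this happens in one of the first $J$ blocks.

**Growth persists.** Let $r_t=\langle g_t,Hg_t\rangle/\|g_t\|^2$. Multiplication by $I-\tau H\succeq0$ shifts weight toward smaller eigenvalues, so it does not increase this quotient. Thus (21) gives
$$r_{t+1}\le r_t+C\tau^2,\qquad \log\|g_{t+1}\|-\log\|g_t\|=-\tau r_t+O(\tau^2).$$
A block with the stated growth contains a time with $r_t\le-3\gamma/4+C\tau$. From then until epoch $N_*$ of the visit, $\log\|g_t\|$ rises by at least $\gamma\tau/2$ per epoch. Before then it has fallen by at most $C\tau JN$ from a value of at least $\log(\varepsilon/2)$. For $C_1$ large, it passes $\log\varepsilon$ within $N_*\le\tau^{-2}$ epochs, which ends the visit. ∎

## E PROOF OF THEOREM 4.4

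Let $\lambda_1$ be the smallest positive eigenvalue of $H$, and let $\lambda_2$ be the next larger one. By (17), $(I-\bar A)/(n\alpha)=H+O(\alpha)$. This operator has spectral projectors $\Pi_-,\Pi_1,\Pi_2$ corresponding to the negative eigenvalues of $H$, to $\lambda_1$, and to the larger eigenvalues. They commute with $\bar A$ and are within $O(\alpha)$ of the corresponding orthogonal projectors of $H$. If $\lambda_2$ does not exist, then $\Pi_2=0$.

Write $p=\Pi_-g_t$, $q=\Pi_1g_t$, and $q'=\Pi_2g_t$. For a constant $a\in(0,1]$ chosen below, we maintain

$$\|p\|<a\alpha\|q\|,\qquad\|q'\|<\sqrt\alpha\,\|q\|,\qquad\|\nu_t\|<\alpha^3\|g_t\|,\qquad S_{t-1}\le\|g_t\|. \tag{22}$$

Let $\mathcal O$ be the set of points sufficiently near $x^*$ that satisfy (22) at $t=0$. It is open. Since $g|_{\mathcal S}$ is a local diffeomorphism onto $E$, the point $x^*$ lies in its closure.

Under (22), the quantities $\|x^t-x^*\|$ and $S_{t-1}$ are $O(\|q\|)$. If $\|q\|$ is small enough, Lemma A.1 and (12) show step by step that epoch $t$ is local. Then (15) and (17) give
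$$g_{t+1}=\bar Ag_t+\alpha^2HZ_{\pi_t}g_t+O(\alpha^3)\|q\|.$$
By (15), the last two conditions in (22) persist. Marking new values with a subscript $+$, we have, for every order,
$$\|q_+\|=(1-n\alpha\lambda_1+O(\alpha^2))\|q\|,\qquad \|q'_+\|\le(1-n\alpha\lambda_2)\|q'\|+C\alpha^2\|q\|.$$
So $\|q\|$ contracts and the second condition persists.

It remains to preserve the first condition. The change $h=p_+-p$ satisfies $\|h\|\le C\alpha^2\|q\|$. If $\|p\|<a\alpha\|q\|/2$, any order works. Otherwise put $\hat p=p/\|p\|$, and choose $\pi_t$ to minimize
$$\textstyle\sum_i\omega_i\,\big\langle HP_{E_-}\hat p,\ D_{\pi(i)}P_{E_1}g_t\big\rangle .$$
This amounts to sorting $n$ scores against the weights. The scores sum to zero, and by (8) they are not all zero. The weights are not all equal. As a function of $\pi$, the sum therefore has mean zero and is not constant, so its minimum is negative.

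By compactness, the minimum is at most $-2\sigma\|q\|$ for some $\sigma>0$ independent of $a$ and $\alpha$. The sum differs from $\langle\hat p,\Pi_-HZ_{\pi_t}g_t\rangle$ by $O(\sqrt\alpha)\|q\|$. Hence
$$\|p_+\|\le\|p\|+\langle\hat p,h\rangle+\frac{\|h\|^2}{2\|p\|}\le\|p\|+\Big(Ca-\sigma+\frac{C\alpha}a\Big)\alpha^2\|q\|.$$
On the other hand, $a\alpha\|q_+\|\ge a\alpha\|q\|-Ca\alpha^2\|q\|$. Take $a=\min\{1,\sigma/(4C)\}$ and then $\alpha$ small. The first condition persists.

By induction, (22) holds for all $t$, and the iterates converge linearly to $x^*$. ∎

## F PROOFS OF THE GENERICITY RESULTS

### F.1 Proof of Lemma 2.3

Partition $\mathcal M$ into finitely many smooth semialgebraic manifolds $\mathcal S$, on each of which $\partial R$ is constant. Fix one of them and a subgradient $\xi_{\mathcal S}$ on it. Define
$$\Lambda=\{(x,\xi):x\in\mathcal S,\ \xi\in\xi_{\mathcal S}+N_x\mathcal S\},\qquad \Gamma=\{(x,\xi):x\in\mathcal S,\ \xi\in\partial R(x)+N_x\mathcal M\}.$$
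Then $\Lambda$ is a $d$-dimensional manifold and $\Gamma\subseteq\Lambda$. The semialgebraic set $\Gamma\setminus\operatorname{int}_\Lambda\Gamma$ has dimension less than $d$.

By the spanning assumption, the triples $(x,\xi,b)\in\Lambda\times\mathbb R^k$ with $\nabla F_b(x)+\xi=0$ form a $C^1$ manifold of dimension $k$. Those lying over $\Gamma\setminus\operatorname{int}_\Lambda\Gamma$ form finitely many manifolds of smaller dimension. Apply Sard's theorem to the projection onto $b$. For almost every $b$, each critical point $x^*\in\mathcal S$ then corresponds to an interior point of $\Gamma$ at which the map $(x,\xi)\mapsto\nabla F_b(x)+\xi$ has an invertible differential.

Write $\Phi=F_b+R$, and parametrize $\Lambda$ by $\xi=\nabla_{\mathcal S}\Phi(x)-\nabla F_b(x)+\zeta$ with $\zeta\in N_x\mathcal S$. The differential becomes $(\dot x,\dot\zeta)\mapsto H\dot x+\dot\zeta$, so $H$ is invertible.

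Interiority gives $c>0$ such that
$$\nabla_{\mathcal S}\Phi(s)+\zeta\in\nabla F_b(s)+\partial R(s)+N_s\mathcal M$$
for all $s\in\mathcal S$ near $x^*$ and all $\zeta\in N_s\mathcal S$ with $\|\zeta\|\le2c$. For $x\notin\mathcal S$, use (11) with $s=P_{\mathcal S}x$ and $\zeta=2c\,\nu(x)/\|\nu(x)\|$. This proves (A1). Condition (A2) was verified in Section 2.

If $E_-=\{0\}$, then (A1) and invertibility of $H$ make $x^*$ a strict local minimizer. Finally, a nearby critical point $x$ satisfies $\Phi(P_{\mathcal S}x)\ge\Phi(x)-C\|\nu(x)\|^2$ by (11). By (A1) it lies on $\mathcal S$, so it equals $x^*$. The critical set is compact and discrete, hence finite. ∎

### F.2 Proof of Theorem 4.6

*Family (a).* Fix $b$ as in Lemma 2.3. The matrices $Q_j$ do not change the objective. If $Q=P_TQP_T$, then both the Riemannian and the ambient Hessian of $\langle x,Qx\rangle$ at $x^*$ equal $2Q$ on $T$. So at each saddle, the Hessians on $T$ of the first $n-1$ components depend affinely and surjectively on $(Q_j)$.

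If irreducibility fails, the symmetric operator $D_1|_E$ has an eigenvector in $E_+$. A fixed nonzero $u\in E_-$ is then not a cyclic vector of $D_1|_E$. This is a proper algebraic condition, so it has measure zero.

If (6) fails at a given unit vector $v$, or (8) fails at a given pair of unit vectors $(u,v)$, then at least $n-1$ independent affine equations hold. These witnesses range over sets of dimension at most $\dim\mathcal M-1$. For $n>\dim\mathcal M$, the exceptional parameters therefore form a semialgebraic set of positive codimension.

*Family (b).* Here $F=-\langle x,\Sigma x\rangle$ with $\Sigma=\frac1n\sum_ja_ja_j^\top$, and Lemma 2.3 applies with parameter $\Sigma$. The map from the data to $\Sigma$ is a submersion at data of full rank. The conclusion of the lemma thus holds for almost every data set.

Let $x,u,v$ be unit vectors with $u,v\perp x$. The Riemannian Hessian of $f_j$ at $x$, evaluated on $(u,v)$, is $\psi(a_j)$, where
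$$\psi(a)=-2\langle a,u\rangle\langle a,v\rangle+2\langle u,v\rangle\langle a,x\rangle^2 .$$
For the ambient Hessian, omit the last term. In both cases $\psi$ is a nonconstant polynomial. So the set where $\psi(a_1)=\dots=\psi(a_n)$ has codimension at least $n-1$. The triples $(x,u,v)$ form a set of dimension $3d-5<n-1$.

For almost every data set it follows that, at every saddle, $\max_j|\langle u,D_jv\rangle|>0$ for all nonzero $u\in E$ and $v\in T$. This contains (8). Taking $u\in E_-$ to be an eigenvector of $H$ gives (6) and irreducibility.

*Conclusion.* Choose $\alpha$ below the thresholds of the finitely many critical points. By Appendix A.1, the accumulation points of a trajectory are critical, and they form a connected set because $S_t\to0$. So the trajectory converges.

If only finitely many epochs are slow, (19) gives $S_t=O(2^{-t})$. Otherwise $v_t\in\mathcal C\setminus\mathcal K$ for all large $t$. Since $H$ is positive definite on $E_+$, (18) then gives $\|g^+_{t+1}\|\le(1-c\alpha)\|g_t^+\|$, while $S_t\le C\|g_t^+\|$. Convergence is R-linear in both cases. The remaining claims follow by applying Theorems 4.1 and 4.4 to each saddle. ∎
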